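\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ly}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Jc}{\mathcal J}
\newcommand{\TCI}{\mathcal T_{\mathrm{CI}}}
\newcommand{\TBR}{\mathcal T_{\mathrm{IBR}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

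\title{Global Convergence of Coupled-Improvement Policy Iteration in Generic Linear-Quadratic Stochastic Differential Games near a Finite Stabilizability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies policy iteration with coupled improvement (CI-PI) for infinite-horizon linear-quadratic games with state- and control-dependent noise from one Brownian motion. State and own-control weights are positive definite, and cross weights are positive semidefinite. We consider systems whose mean-square stabilizability ends at a finite noise level $s_{\max}>0$. For almost every such system, for all weights, and for all noise levels $s<s_{\max}$ sufficiently close to the limit, we prove that the game has exactly one stabilizing linear feedback Nash equilibrium. From every stabilizing profile, CI-PI remains stabilizing and has error at most $(c(s_{\max}-s))^k$ after $k\ge1$ steps. In the same regime, iterated best response converges globally if a coupling matrix has spectral radius below one, and it loses stability from almost every start if this radius exceeds one. The previous rate theorem was local and assumed both an equilibrium and a uniform spectral gap. Our estimates allow the gap to close. For bounded data and gains and uniformly nondegenerate critical modes and noise channels, the rate is of the order of the stability margin times the norm of a reduced inverse of the Lyapunov operator, provided that this product is small. An example attains this order.
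\end{abstract}

\noindent\textbf{Keywords:} Stochastic differential game; Policy iteration; Global convergence; Feedback Nash equilibrium; Multiplicative noise

\section{Introduction}

In a stochastic differential game, several players steer one random system, and each of them minimizes a cost of its own \cite{BO}. In the infinite-horizon linear-quadratic (LQ) case, linear feedback Nash equilibria correspond to stabilizing solutions of coupled algebraic Riccati equations \cite{ZZ,Inv}. These equations can have several such solutions \cite{Eng}, and they are usually solved by iteration.

For a single player, policy iteration converges from every stabilizing gain \cite{Kle,Damm}. For games, classical guarantees need weak coupling \cite{BL,SB}. Global convergence of policy gradient methods is known for finite-horizon games with decoupled dynamics and pairwise symmetric interactions \cite{PZ}. Under control-dependent noise, sequential policy iteration preserves stability, but its convergence analysis is local \cite{Seq}.

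The closest work is that of Handwerker et al.\ \cite{CI}, who introduced policy iteration with coupled improvement (CI-PI) and compared it with iterated best response (IBR). Their main result \cite[Thm.~1]{CI} concerns a given bounded equilibrium with a small mean-square stability margin $\kappa$. It assumes that the critical eigenvalue of the Lyapunov operator is uniformly simple and that the noise channels are uniformly independent along the critical mode. The derivative of CI-PI at the equilibrium is then $O(\kappa)$, and that of IBR is within $O(\kappa)$ of a coupling matrix $\Jc_X$. That theorem does not say whether such an equilibrium exists, whether there are others, or from which profiles the iterations converge.

In this paper, we answer these questions for almost every system near a finite stabilizability limit. The obstacle is that the values of the players blow up at the boundary of the stabilizing set, which comes arbitrarily close to the equilibrium. We show that the normalized values, and with them CI-PI, extend smoothly across this boundary. The extension is a contraction on a ball that generically contains all stabilizing profiles. Our contributions are:
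\begin{enumerate}
\item A strengthening of \cite[Thm.~1]{CI} that assumes neither an equilibrium nor a uniform gap (Theorem~\ref{thm:main}). It needs bounded data, independent noise channels, and a simple critical eigenvalue that is small relative to the gap. If the adjoint critical mode is uniformly positive definite, the equilibrium is unique and CI-PI converges from every stabilizing profile. Corollary~\ref{cor:ibr} gives the global behavior of IBR in this case.
\item A proof that all these hypotheses hold near the limit for almost every system with a finite positive stabilizability limit, whatever the weights are (Theorem~\ref{thm:generic}).
\item Examples showing that the order of the rate is exact and that the conditions on the gap, on the adjoint mode and on the noise channels cannot be omitted.
\end{enumerate}

\noindent\textbf{Notation:}
$\mathbb S^n$ is the space of symmetric $n\times n$ matrices with $\langle X,Y\rangle=\tr(XY)$. Matrices carry the Frobenius norm $\|\cdot\|$, and linear maps between matrix spaces carry the induced norm. We write $\rho$ for the spectral radius, $^*$ for the adjoint, $\Dc$ for the Fr\'echet derivative, and $[M,M']:=MM'-M'M$. For $M\in\mathbb R^{m\times n}$, $M_i$ is the block row of player $i$. Matrices in $\mathbb R^{m\times m}$ act on $\mathbb R^{m\times n}$ from the left.

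\section{Problem Formulation}\label{sec:problem}

Players $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, choose the blocks $u_i\in\mathbb R^{m_i}$ of the input $u\in\mathbb R^m$ of
\[
dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=x_0\in\mathbb R^n .
\]
Here $B=[B_1\ \cdots\ B_N]$, $D=[D_1\ \cdots\ D_N]$, and $W$ is a scalar Brownian motion. Player $i$ minimizes $\mathbb E\int_0^\infty (x^\top Q_ix+u^\top R_iu)\,dt$, where $Q_i\succ0$, $R_i=\diag(R_{i1},\dots,R_{iN})\succeq0$ and $R_{ii}\succ0$.

For a feedback $u=-Kx$, let $A_K:=A-BK$, $C_K:=C-DK$, $S_i(K):=Q_i+K^\top R_iK$, and
\[
\Ly_K(Z):=A_K^\top Z+ZA_K+C_K^\top ZC_K,\qquad \Nc_K(Z):=B^\top Z+D^\top ZC_K
\]
for $Z\in\mathbb S^n$. These operators satisfy
\begin{equation}\label{eq:expand}
\begin{aligned}
\Ly_{K+E}(Z)&=\Ly_K(Z)-E^\top\Nc_K(Z)-\Nc_K(Z)^\top E+E^\top D^\top ZDE,\\
\Nc_{K+E}(Z)&=\Nc_K(Z)-D^\top ZDE .
\end{aligned}
\end{equation}
The margin of $K$ is $\kappa(K):=-\max\operatorname{Re}\operatorname{spec}(\Ly_K)$. The mean-square stabilizing profiles form the open set $\Kc:=\{K:\kappa(K)>0\}$. We use two standard facts \cite[Thms.~1.5.3, 3.2.3]{Damm}.
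\begin{enumerate}
\item[(F1)] $-\kappa(K)$ is an eigenvalue of $\Ly_K$ and of $\Ly_K^*$, with positive semidefinite eigenvectors.
\item[(F2)] $K\in\Kc$ if and only if $\Ly_K(Z)\prec0$ for some $Z\succeq0$. In this case, $-\Ly_K^{-1}$ and its adjoint preserve positive definiteness.
\end{enumerate}

\begin{assumption}[Stabilizability]\label{ass:stab}
$\Kc\neq\varnothing$.
\end{assumption}

The single-player Riccati equation with identity weights then has a unique stabilizing solution \cite{AZ}. That is, there are unique $K^{\mathrm c}\in\Kc$ and $P^{\mathrm c}\succ0$ with
\begin{equation}\label{eq:central}
\Ly_{K^{\mathrm c}}(P^{\mathrm c})+I+K^{\mathrm c\top}K^{\mathrm c}=0,\qquad \Nc_{K^{\mathrm c}}(P^{\mathrm c})=K^{\mathrm c}.
\end{equation}
We call $K^{\mathrm c}$ the centralized gain. For $K\in\Kc$, the cost of player $i$ is $x_0^\top P_i(K)x_0$, where $P_i(K):=-\Ly_K^{-1}(S_i(K))\succ0$.

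\begin{definition}[Equilibrium]
A profile $K^\star\in\Kc$ is an equilibrium if $P_i(K^\star)\preceq P_i(K)$ for every $i$ and every $K\in\Kc$ that differs from $K^\star$ only in block $i$.
\end{definition}

By \cite{Inv}, see also \cite[Prop.~1]{CI}, $K\in\Kc$ is an equilibrium if and only if
\begin{equation}\label{eq:nash}
R_{ii}K_i=\Nc_K(P_i(K))_i,\qquad i\in\mathcal I .
\end{equation}
For $K\in\Kc$, player $i$ has a unique best response $\widehat K_i(K_{-i})$ to the other gains $K_{-i}$. The profile $(\widehat K_i(K_{-i}),K_{-i})$ lies in $\Kc$ and satisfies the $i$-th equation of \eqref{eq:nash} \cite[Lemma~1]{CI}. IBR iterates $\TBR(K):=(\widehat K_i(K_{-i}))_{i\in\mathcal I}$, which is continuously differentiable near an equilibrium \cite[Prop.~3]{CI}.

CI-PI maps $K\in\Kc$ to the solution $L=\TCI(K)$ of
\begin{equation}\label{eq:ci}
R_{ii}L_i=\Nc_L(P_i(K))_i,\qquad i\in\mathcal I .
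\end{equation}
This is a linear system $H(K)L=b(K)$ with blocks $H_{ij}=\delta_{ij}R_{ii}+D_i^\top P_i(K)D_j$ and $b_i=B_i^\top P_i(K)+D_i^\top P_i(K)C$. The fallback step of \cite{CI} for singular $H(K)$ is never used under the hypotheses of our theorems.

\begin{problem}\label{prob}
Find conditions under which the game has exactly one equilibrium and CI-PI converges to it from all of $\Kc$. Decide whether these conditions hold under growing noise.
\end{problem}

\section{Extension of CI-PI across the Stability Boundary}\label{sec:extension}

This section constructs the extension on which all results rest. Section~\ref{sec:reference} introduces the small parameter, Section~\ref{sec:values} extends the normalized values, and Section~\ref{sec:step} extends the improvement step.

\subsection{Reference Profile and Small Parameter}\label{sec:reference}

Let $\bar K\in\Kc$, and write $\kappa:=\kappa(\bar K)$, $\Ly:=\Ly_{\bar K}$ and $\Nc:=\Nc_{\bar K}$. Suppose that $-\kappa$ is an algebraically simple eigenvalue of $\Ly$. As in \cite{CI}, the critical mode $X\succeq0$ and the adjoint mode $Y\succeq0$ are the corresponding eigenvectors of $\Ly$ and $\Ly^*$, normalized by $\|X\|=\langle Y,X\rangle=1$. Then $X\preceq I$, $\tr X\ge1$ and $\tr Y\ge1$. The operator $\Ly$ maps $Y^\perp$ bijectively onto itself, and the reduced inverse $\Rc:\mathbb S^n\to Y^\perp$ is defined by
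\begin{equation}\label{eq:split}
V=\langle Y,V\rangle X+\Ly(\Rc V),\qquad V\in\mathbb S^n .
\end{equation}
Its norm is large when a second eigenvalue of $\Ly$ is close to zero, so $1/\|\Rc\|$ serves as our measure of the gap.

\begin{assumption}[Reference profile]\label{ass:ref}
Let $r\ge1$ and $\omega>0$. The profile $\bar K$ is an equilibrium or the centralized gain, and $-\kappa$ is algebraically simple. The matrices $A,B,C,D,Q_i,Q_i^{-1},R_i,\bar K,Y$ have norm at most $r$, and $G:=D^\top XD\succeq\omega I$.
\end{assumption}

For an equilibrium $\bar K$, these are the hypotheses of \cite[Thm.~1]{CI} without the bound $\|\Rc\|\le r$. For $\bar K=K^{\mathrm c}$, they can be checked without solving the game. We set
\begin{equation}\label{eq:eps}
\gamma:=1+\|\Rc\|+\|\Nc\Rc\|^2,\qquad \eps:=\kappa\gamma .
\end{equation}
Assumptions~\ref{ass:stab} and~\ref{ass:ref} hold throughout Sections~\ref{sec:extension} and~\ref{sec:global}. The letter $c$ denotes positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$ and in the word ``bounded'', depend only on $r$, $\omega$ and the dimensions.

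\begin{lemma}[Incentives and gap]\label{lem:gap}
We have $\|\Nc(X)\|\le c\kappa\sqrt\gamma$ and $\gamma\le c\|\Rc\|^2$. If $X,Y\succeq\omega I$ and $\kappa\|\Rc\|\le1/c$, then $\gamma\le c\|\Rc\|$.
\end{lemma}

\begin{proof}
(Incentive along $X$) We follow the proof of \cite[Lemma~3]{CI}. By \eqref{eq:nash} or \eqref{eq:central}, for each $i$ there is a bounded $S\succeq I/r$ such that $\Nc(P)_i$ is bounded for $P:=-\Ly^{-1}(S)$. By \eqref{eq:split}, $P=\kappa^{-1}\langle Y,S\rangle X-\Rc S$. Hence
\[
\Nc(X)_i=\frac{\kappa}{\langle Y,S\rangle}\bigl(\Nc(P)_i+\Nc(\Rc S)_i\bigr),
\]
and $\langle Y,S\rangle\ge1/r$ gives the first bound. Since $G\succ0$, we have $n\ge m\ge2$. Thus $Y^\perp\ne\{0\}$ and $\|\Rc\|\ge1/\|\Ly\|\ge1/c$, which gives the second bound.

(Definite modes) Let $\|V\|\le1$, $Z:=\Rc V$, $T:=X^{-1}Z$ and $\Gamma:=[T,C_{\bar K}]$. Then $\|T\|\le c\|\Rc\|$, and $\|\Ly(Z)\|\le c$ by \eqref{eq:split}. Expanding with $Z=XT=T^\top X$ gives
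\[
\Gamma^\top X\Gamma=\Ly(T^\top XT)-T^\top\Ly(Z)-\Ly(Z)T+T^\top\Ly(X)T ,
\]
which is a weighted form of Lindblad's dissipation identity \cite{Lin}. We pair it with $Y$. The first and last terms on the right each contribute $-\kappa\langle Y,T^\top XT\rangle\le0$, so that $\omega^2\|\Gamma\|^2\le c\|\Rc\|$. Since $\Nc(Z)=\Nc(X)T+D^\top X\Gamma$, we obtain
\[
\gamma\le c\|\Rc\|+c\,(\kappa\|\Rc\|)^2\gamma .
\]
For small $\kappa\|\Rc\|$, the last term is at most $\gamma/2$.
\end{proof}

\subsection{Normalized Values}\label{sec:values}

For a profile $K$, let $\Delta:=K-\bar K$ and $t=t(K):=\sqrt\gamma\,\|\Delta\|$. We work on the ball
\[
\Uc:=\{K:t(K)\le\delta\}
\]
and assume $\eps\le\bar\eps$. The numbers $\delta,\bar\eps\in(0,1]$ are chosen small, first $\delta$ and then $\bar\eps$, depending only on $r$, $\omega$ and the dimensions. The constants $c$ do not depend on this choice. The ball $\Uc$ may contain profiles that are not stabilizing.

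For $K\in\Kc$, let $\mu_i:=1/\langle Y,P_i(K)\rangle>0$ and $V_i:=\mu_iP_i(K)\succ0$. Then
\begin{equation}\label{eq:normalized}
\Ly_K(V_i)+\mu_iS_i(K)=0,\qquad \langle Y,V_i\rangle=1 .
\end{equation}
Like the relative-value equations of average-cost policy iteration \cite{How}, this system can stay regular where $\Ly_K$ becomes singular.

\begin{lemma}[Normalized values]\label{lem:values}
For every $K\in\Uc$, \eqref{eq:normalized} has a unique solution $(V_i,\mu_i)\in\mathbb S^n\times\mathbb R$, which depends smoothly on $K$. Let a dot denote the derivative in a direction $E$. For all $K,L\in\Uc$,
\begin{align}
\|V_i-X\|+\sqrt\gamma\,\|\Nc(V_i)\|+\gamma|\mu_i|&\le c(\eps+t^2),\label{eq:size}\\
\|\Nc_L(V_i-V_1)\|+|\mu_i|&\le c\sqrt\gamma\,|\mu_1|,\label{eq:align}\\
\|\Nc_L(\dot V_i)\|+|\dot\mu_i|&\le c(\eps+t)\|E\| .\label{eq:dot}
\end{align}
If $K$ lies in the closure of $\Kc\cap\Uc$ and $\mu_1(K)\ne0$, then $K\in\Kc$.
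\end{lemma}

\begin{proof}
(Invertibility) On $Y^\perp\times\mathbb R$, define
\[
\Bc_i(Z,\mu):=\Ly_K(Z)+\mu S_i(K),\qquad \|(Z,\mu)\|_\gamma:=\|Z\|+\sqrt\gamma\,\|\Nc(Z)\|+\gamma|\mu| .
\]
Let $F:=\Ly(Z)+\mu S_i(K)$. Pairing with $Y$ gives $\mu\langle Y,S_i(K)\rangle=\langle Y,F\rangle$, so $|\mu|\le c\|F\|$. Moreover, $Z=\Rc(F-\mu S_i(K))$. By \eqref{eq:eps}, $\|(Z,\mu)\|_\gamma\le c\gamma\|F\|$. By \eqref{eq:expand},
\[
\|F-\Bc_i(Z,\mu)\|\le2\|\Delta\|\|\Nc(Z)\|+c\|\Delta\|^2\|Z\|\le c\,\delta\gamma^{-1}\|(Z,\mu)\|_\gamma .
\]
For small $\delta$, this error can be absorbed, which gives the first of the bounds
\begin{equation}\label{eq:inverse}
\|(Z,\mu)\|_\gamma\le c\gamma\|\Bc_i(Z,\mu)\|,\qquad \|\Nc_L(Z)\|+|\mu|\le c\sqrt\gamma\,\|\Bc_i(Z,\mu)\| .
\end{equation}
The second follows from $\|\Nc_L(Z)\|\le\|\Nc(Z)\|+c\gamma^{-1/2}\|Z\|$. In particular, $\Bc_i$ is injective and hence a bijection onto $\mathbb S^n$. System \eqref{eq:normalized} reads $\Bc_i(V_i-X,\mu_i)=-\Ly_K(X)$, so it has a unique solution, which is rational in $K$.

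(Estimates) By \eqref{eq:expand} and Lemma~\ref{lem:gap}, $\gamma\|\Ly_K(X)\|\le c(\eps+t^2)$ and $\sqrt\gamma\,\|\Nc(X)\|\le c\eps$. With \eqref{eq:inverse}, this gives \eqref{eq:size}. Next, $\Bc_i(V_i-V_1,\mu_i)=\mu_1S_1(K)$, which gives \eqref{eq:align}. Differentiating \eqref{eq:normalized} yields $\dot V_i\in Y^\perp$ and
\[
\Bc_i(\dot V_i,\dot\mu_i)=E^\top M+M^\top E,\qquad M:=\Nc(V_i)-D^\top V_iD\Delta-\mu_iR_iK .
\]
By \eqref{eq:size}, $\sqrt\gamma\,\|M\|\le c(\eps+t)$, and \eqref{eq:dot} follows.

(Closure) In the closure of $\Kc\cap\Uc$, continuity gives $V_1\succeq0$ and $\mu_1\ge0$. If $\mu_1\neq0$, then $\Ly_K(V_1)\prec0$, and (F2) applies.
\end{proof}

\subsection{Extended Improvement Step}\label{sec:step}

Scaling the $i$-th equation of \eqref{eq:ci} by $\mu_i$ leads to the residuals
\[
\Phi(K,L)_i:=\mu_i(K)R_{ii}L_i-\Nc_L(V_i(K))_i,\qquad g(K):=\Phi(K,K),
\]
which are defined for all $K\in\Uc$.

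\begin{lemma}[Extension of CI-PI]\label{lem:step}
For $K\in\Uc$, the equation $\Phi(K,L)=0$ has a unique solution $L=\Tc(K)$. The map $\Tc$ is smooth, maps $\Uc$ into itself, and satisfies
\begin{gather}
t(\Tc(K))\le c(\eps+t^2),\qquad \|\Dc\Tc(K)\|+\|\Dc g(K)-G\|\le c(\eps+t),\label{eq:T}\\
\|\Nc_{\Tc(K)}(V_1(K))\|\le c\sqrt\gamma\,|\mu_1(K)| .\label{eq:greedy}
\end{gather}
If $K\in\Kc\cap\Uc$, then $H(K)$ is nonsingular and $\TCI(K)=\Tc(K)\in\Kc$.
\end{lemma}

\begin{proof}
(Solvability) The map $\Phi(K,\cdot)$ is affine. Its linear part $\widetilde H$ has the blocks $\delta_{ij}\mu_iR_{ii}+D_i^\top V_iD_j$. By \eqref{eq:size}, $\|\widetilde H-G\|\le c(\eps+t^2)$, so $\widetilde H$ has a bounded inverse. Hence $\Tc(K)=\bar K-\widetilde H^{-1}\Phi(K,\bar K)$, and \eqref{eq:size} gives the first bound in \eqref{eq:T}. If $c\delta\le1/2$ and $c\bar\eps\le\delta/2$, then $\Tc(\Uc)\subset\Uc$.

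(Estimates) By \eqref{eq:dot}, $\|\Dc_K\Phi(K,L)\|\le c(\eps+t)$ for $L\in\Uc$. The second bound in \eqref{eq:T} follows from
\[
\Dc\Tc(K)=-\widetilde H^{-1}\Dc_K\Phi(K,\Tc(K)),\qquad \Dc g(K)=\widetilde H+\Dc_K\Phi(K,K).
\]
For $L=\Tc(K)$, we have $\Nc_L(V_1)_i=\mu_iR_{ii}L_i-\Nc_L(V_i-V_1)_i$. Thus \eqref{eq:align} gives \eqref{eq:greedy}.

(Stability) Let $K\in\Kc\cap\Uc$. The block rows of $\widetilde H$ are those of $H(K)$ multiplied by $\mu_i>0$. Hence $H(K)$ is nonsingular and $L:=\Tc(K)=\TCI(K)$. We now perturb the single-player argument of \cite{Kle}. Let $M:=\Nc_L(V_1)$ and $\widetilde G:=D^\top V_1D\succeq\frac\omega2I$. Expanding $\Ly_K$ around $L$ and completing the square gives
\[
-\mu_1S_1(K)=\Ly_K(V_1)\succeq\Ly_L(V_1)-M^\top\widetilde G^{-1}M .
\]
By \eqref{eq:greedy}, $\Ly_L(V_1)\preceq-\mu_1(1/r-c\gamma\mu_1)I$. This is negative definite, because $\gamma\mu_1\le c(\bar\eps+\delta^2)$ by \eqref{eq:size}. By (F2), $L\in\Kc$.
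\end{proof}

\section{Global Rates at Small Margin}\label{sec:global}

This section solves the first part of Problem~\ref{prob}. Section~\ref{sec:shape} shows that $\Kc\subset\Uc$ when $Y\succeq\omega I$. Sections~\ref{sec:global_ci} and~\ref{sec:global_ibr} derive the consequences for CI-PI and IBR.

\subsection{Shape of the Stabilizing Set}\label{sec:shape}

If $Y\succeq\omega I$, then $|E|:=\tr(E^\top GEY)^{1/2}$ is a Euclidean norm on $\mathbb R^{m\times n}$ with $\|E\|/c\le|E|\le c\|E\|$. In this norm, $\Kc$ is nearly a ball of radius $\sqrt\kappa$.

\begin{lemma}[Stabilizing set]\label{lem:shape}
Let $Y\succeq\omega I$. Then
\[
\bigl\{K:|\Delta|\le(1-c\sqrt\eps)\sqrt\kappa\bigr\}\subset\Kc\subset\bigl\{K:|\Delta|\le(1+c\sqrt\eps)\sqrt\kappa\bigr\}.
\]
In particular, $t\le c\sqrt\eps$ on $\Kc$, and $\Kc\subset\Uc$.
\end{lemma}

\begin{proof}
(Rough bound) Let $K\in\Kc$, with no a priori bound on its norm. By (F2), there are $\Sigma\succ0$ and $\tau>0$ with $\tr\Sigma=1$ and $\Ly_K^*(\Sigma)=-\tau I$. By \eqref{eq:expand} and Lemma~\ref{lem:gap},
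\[
\Ly_K(X)\succeq-\kappa X-2\Nc(X)^\top G^{-1}\Nc(X)+\tfrac12\Delta^\top G\Delta\succeq-c\kappa I+\tfrac\omega2\Delta^\top\Delta .
\]
Pairing with $\Sigma$ gives
\begin{equation}\label{eq:energy}
\tau+\|\Delta\Sigma^{1/2}\|^2\le c\kappa .
\end{equation}
Let $\|V\|\le1$ and $Z:=\Rc V$, so that $\|Z\|\le\gamma$ and $\|\Nc(Z)\|\le\sqrt\gamma$. With $a:=\langle\Sigma,X\rangle$, equations \eqref{eq:split} and \eqref{eq:expand} give
\[
\langle\Sigma-aY,V\rangle=\langle\Sigma,\Ly(Z)\rangle=-\tau\tr Z+2\tr\bigl(\Delta^\top\Nc(Z)\Sigma\bigr)-\tr\bigl(\Delta^\top D^\top ZD\Delta\Sigma\bigr).
\]
By \eqref{eq:energy}, the right-hand side is $O(\kappa\gamma+\sqrt{\kappa\gamma})$. Hence $\|\Sigma-aY\|\le c\sqrt\eps$. Taking traces gives $a\ge1/c$, and therefore $\Sigma\succeq I/c$. Now \eqref{eq:energy} yields $\|\Delta\|\le c\sqrt\kappa$.

(Exact radius) Let $K$ be any profile with $\|\Delta\|\le c\sqrt\kappa$. Then $t\le c\sqrt\eps$, so $K\in\Uc$. Pairing \eqref{eq:normalized} with $Y$ and using \eqref{eq:expand} and \eqref{eq:size} gives
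\begin{align*}
\mu_1\langle Y,S_1(K)\rangle&=\kappa+2\tr\bigl(\Delta^\top\Nc(V_1)Y\bigr)-\tr\bigl(\Delta^\top D^\top V_1D\Delta Y\bigr)\\
&=\kappa-|\Delta|^2+O(\kappa\sqrt\eps).
\end{align*}
Since $\mu_1>0$ on $\Kc$, the outer inclusion follows. The same formula gives $\mu_1>0$ on the inner ball. Its intersection with $\Kc$ contains $\bar K$, is relatively open, and is closed by the last statement of Lemma~\ref{lem:values}. The intersection is thus the whole inner ball.
\end{proof}

\subsection{Global Dynamics of CI-PI}\label{sec:global_ci}

Let $G_{\mathrm d}$ be the block-diagonal part of $G$, and let $\Jc_X:=I-G_{\mathrm d}^{-1}G$ be the limit coupling of \cite{CI}.

\begin{theorem}[Convergence at small margin]\label{thm:main}
There are $\delta,\bar\eps,c>0$, depending only on $r$, $\omega$ and the dimensions, such that Assumptions~\ref{ass:stab} and~\ref{ass:ref} and $\eps\le\bar\eps$ imply the following.
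\begin{enumerate}
\item[(i)] The ball $\Uc$ contains exactly one equilibrium $K^\star$, and $t(K^\star)\le c\eps$.
\item[(ii)] For every $K^0\in\Kc\cap\Uc$, the iterates $K^k$ of CI-PI stay in $\Kc\cap\Uc$, and all $H(K^k)$ are nonsingular. The errors $d_k:=\sqrt\gamma\,\|K^k-K^\star\|$ satisfy
\[
d_{k+1}\le\min\{\tfrac12,\,c(\eps+d_k)\}\,d_k .
\]
\item[(iii)] $\|\Dc\TCI(K^\star)\|\le c\eps$ and $\|\Dc\TBR(K^\star)-\Jc_X\|\le c\eps$.
\item[(iv)] If $Y\succeq\omega I$, then $K^\star$ is the only equilibrium of the game. For every $K^0\in\Kc$, all iterates of CI-PI are stabilizing, and
\[
\|K^k-K^\star\|\le(c\eps)^k,\qquad k\ge1 .
\]
Moreover, $\TBR-\Jc_X$ is Lipschitz on $\Kc$ with constant $c\sqrt\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Statement (i)) By \eqref{eq:T}, $\Tc$ is a contraction of $\Uc$ with factor $1/2$. Let $K^\star$ be its fixed point. Then $t(K^\star)\le2\,t(\Tc(\bar K))\le c\eps$. By Lemma~\ref{lem:step}, the iterates from $\bar K$ stay in $\Kc$, so $K^\star$ lies in the closure of $\Kc\cap\Uc$.

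Suppose that $\mu_1(K^\star)=0$, and let $V_1=V_1(K^\star)$. Then $\Ly_{K^\star}(V_1)=0$ by \eqref{eq:normalized} and $\Nc_{K^\star}(V_1)=0$ by \eqref{eq:greedy}. Since $D^\top V_1D\succ0$, \eqref{eq:expand} gives $\Ly(V_1)\succeq0$. This contradicts $\langle Y,\Ly(V_1)\rangle=-\kappa$. Hence $K^\star\in\Kc$ by Lemma~\ref{lem:values}. On $\Kc\cap\Uc$, the equation $\Tc(K)=K$ is equivalent to \eqref{eq:nash}, which proves (i).

(Statement (ii)) On the segment from $K^\star$ to $K^k$, we have $t\le c\eps+d_k$. The claim follows from Lemma~\ref{lem:step} and the mean value inequality.

(Statement (iii)) The first bound is \eqref{eq:T} at $K^\star$. For the second, let $K,K'\in\Kc$ and
\[
\Xi:=\TBR(K)-\TBR(K')-\Jc_X(K-K').
\]
Fix $i$, and let $L:=(\widehat K_i(K_{-i}),K_{-i})$ and $L':=(\widehat K_i(K'_{-i}),K'_{-i})$. Suppose that $t(L),t(L')\le\eta\le\delta$. Then $g(L)_i=g(L')_i=0$, and \eqref{eq:T} gives
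\[
\|(G(L-L'))_i\|\le c(\eps+\eta)\|L-L'\| .
\]
Here $(G(L-L'))_i=G_{ii}\Xi_i$ and $\|L-L'\|\le\|\Xi_i\|+c\|K-K'\|$. Since $G_{ii}\succeq\omega I$ and $\eps+\eta$ is small,
\begin{equation}\label{eq:br}
\|\Xi_i\|\le c(\eps+\eta)\|K-K'\| .
\end{equation}
For $K'=K^\star$ and $K$ close to $K^\star$, continuity of the best responses allows $\eta=c\eps$. This proves (iii).

(Statement (iv)) By Lemma~\ref{lem:shape}, $\Kc\subset\Uc$. Thus (i) gives uniqueness, and (ii) applies to every $K^0\in\Kc$, with $d_0\le c\sqrt\eps$. It yields $d_k\le d_1\le c\eps$ and then $d_{k+1}\le c\eps d_k$ for $k\ge1$. Since $\gamma\ge1$, the error bound follows. Finally, $L$ and $L'$ above always lie in $\Kc$, so \eqref{eq:br} holds with $\eta=c\sqrt\eps$ for all $K,K'\in\Kc$.
\end{proof}

\begin{remark}[Comparison with the local theorem]
If $\bar K$ is an equilibrium and $\|\Rc\|\le r$, then $K^\star=\bar K$ and $\eps\le c\kappa$. Statement (iii) then reduces to the two bounds of \cite[Thm.~1]{CI}, and (ii) adds convergence from all stabilizing profiles within a distance that does not shrink with $\kappa$. By Lemma~\ref{lem:gap}, Theorem~\ref{thm:main} also applies to unbounded $\|\Rc\|$ as long as $\kappa\|\Rc\|^2$ is small. If $X,Y\succeq\omega I$, it suffices that $\kappa\|\Rc\|$ is small, and the rate is $O(\kappa\|\Rc\|)$.
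\end{remark}

\subsection{Global Dynamics of IBR}\label{sec:global_ibr}

The local dichotomy of \cite[Cor.~1]{CI} has the following global form.

\begin{corollary}[Convergence or loss of stability]\label{cor:ibr}
Under the hypotheses of Theorem~\ref{thm:main}(iv), there is $c'>0$, depending only on $r$, $\omega$ and the dimensions, with the following properties.
\begin{enumerate}
\item[(a)] If $\rho(\Jc_X)\le1-c'\sqrt\eps$, then IBR maps $\Kc$ into itself and converges to $K^\star$ from every $K^0\in\Kc$. For $N=2$ and small $\bar\eps$, this case always applies.
\item[(b)] If $\rho(\Jc_X)\ge1+c'\sqrt\eps$, then for Lebesgue-almost every $K^0\in\Kc$, IBR leaves $\Kc$ after finitely many steps.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\rho:=\rho(\Jc_X)$. Since $G\Jc_X$ is symmetric, $\Jc_X$ is self-adjoint for $|\cdot|$. In this norm, $\TBR-\Jc_X$ has a Lipschitz constant $\eta\le c\sqrt\eps$ on $\Kc$.

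(Case (a)) For $K\in\Kc$, we have $|\TBR(K)-K^\star|\le(\rho+\eta)|K-K^\star|$. By Theorem~\ref{thm:main}(i), $|K^\star-\bar K|\le c\sqrt{\eps\kappa}$. The outer inclusion of Lemma~\ref{lem:shape} therefore gives $|\TBR(K)-\bar K|\le(\rho+c\sqrt\eps)\sqrt\kappa$. For large $c'$, the inner inclusion gives $\TBR(K)\in\Kc$, and $\rho+\eta<1$ gives convergence. The eigenvalues of $\Jc_X$ are at most $1-\omega/r^2$. For $N=2$, $\Jc_X$ is similar to $-\Jc_X$, so $\rho\le1-\omega/r^2$.

(Case (b)) We use an invariant cone, as in \cite{HPS}. The eigenvalues of $\Jc_X$ have at most $m$ distinct moduli, one of which is $\rho$. With $h:=(\rho-1)/(2m)$, some interval $(\lambda-h,\lambda+h)\subset(1,\rho)$ contains none of them. For large $c'$, $h\ge2\eta$. Split $E=E^{\mathrm u}+E^{\mathrm s}$ orthogonally according to the moduli above and below $\lambda$. Let $K,K'\in\Kc$, $E:=K-K'$ and $F:=\TBR(K)-\TBR(K')$. If $|E^{\mathrm s}|\le|E^{\mathrm u}|$, then
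\[
|F^{\mathrm u}|\ge(\lambda+h-2\eta)|E^{\mathrm u}|\ge\lambda|E^{\mathrm u}|\ge(\lambda-h+2\eta)|E^{\mathrm u}|\ge|F^{\mathrm s}| .
\]
Since $\lambda>1$ and $\Kc$ is bounded, two distinct profiles with $E^{\mathrm s}=0$ cannot both remain in $\Kc$ forever. The profiles that do remain form a Borel set. It meets every line parallel to a fixed eigenvector of modulus $\rho$ in at most one point, so it is a null set by Fubini's theorem.
\end{proof}

\section{Generic Games under Growing Noise}\label{sec:generic}

This section solves the second part of Problem~\ref{prob}. We replace $(C,D)$ by $(sC,sD)$ and write $\Ly_K^s$, $\Nc_K^s$ and $\Kc(s)$. By (F2), $\Kc(s)$ shrinks as $s\ge0$ grows. The stabilizability limit is $s_{\max}:=\sup\{s:\Kc(s)\ne\varnothing\}$. Section~\ref{sec:count} excludes two degeneracies for almost all systems $\theta:=(A,B,C,D)\in\mathbb R^d$, where $d:=2n(n+m)$. Section~\ref{sec:limit} then passes to the limit $s\uparrow s_{\max}$.

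\subsection{Nondegeneracy of the Critical Modes}\label{sec:count}

We count dimensions of semialgebraic sets \cite[Secs.~2.8, 9.3]{BCR}. A semialgebraic map does not increase dimension. If its image has dimension at most $a$ and its fibers have dimension at most $b$, then its domain has dimension at most $a+b$. A semialgebraic subset of $\mathbb R^d$ of dimension below $d$ is a null set.

For $Z\in\mathbb S^n$, let $\mathcal M_s(Z)\in\mathbb S^{n+m}$ be the matrix of the quadratic form
\[
(x,u)\mapsto2x^\top Z(Ax+Bu)+s^2(Cx+Du)^\top Z(Cx+Du).
\]

\begin{lemma}[Independent noise channels]\label{lem:channels}
For $\theta$ outside a semialgebraic set of dimension below $d$, the following holds. If $s>0$, $0\ne X\succeq0$, $\mathcal M_s(X)\succeq0$ and $\rank\mathcal M_s(X)\le m$, then $D^\top XD\succ0$.
\end{lemma}

\begin{proof}
(Structure) Suppose that the hypotheses hold and $D^\top XD$ is singular. Let $\mathcal V:=\ker X$, $p:=\rank X\ge1$, $q:=n-p$, and
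\[
\mathcal W:=\{(x,u)\in\mathcal V\times\mathbb R^m:Cx+Du\in\mathcal V\}.
\]
Then $\mathcal W$ contains some $(0,u)\ne0$. On $\mathcal V\times\mathbb R^m$, the quadratic form equals $s^2\|X^{1/2}(Cx+Du)\|^2$. Since $\mathcal M_s(X)\succeq0$, it follows that $\mathcal W=(\mathcal V\times\mathbb R^m)\cap\ker\mathcal M_s(X)$. For $(x,u)\in\mathcal W$, the first block of $\mathcal M_s(X)(x,u)$ is $X(Ax+Bu)$. Hence
\begin{equation}\label{eq:incidence}
[A\ \ B]\,\mathcal W\subset\mathcal V,\qquad[C\ \ D]\,\mathcal W\subset\mathcal V .
\end{equation}
Write $\dim\mathcal W=q+j$ with $j\le m$. The rank bound gives $j\ge0$, and the definition of $\mathcal W$ gives $j\ge m-p$.

(Dimension count) For fixed $p$ and $j$, the pairs of subspaces $\mathcal V$ and $\mathcal W\subset\mathcal V\times\mathbb R^m$ form a set of dimension $pq+(q+j)(m-j)$. For each pair, \eqref{eq:incidence} imposes $2p(q+j)$ independent linear conditions on $\theta$. The systems in question thus have codimension at least
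\[
2p(q+j)-pq-(q+j)(m-j)=pj+(q+j)(p-m+j)\ge pj .
\]
This settles $j\ge1$. For $j=0$, we also use that $\mathcal W$ meets $\{0\}\times\mathbb R^m$ nontrivially. This confines $\mathcal W$ to an algebraic subset of the Grassmannian, which is proper because it omits $\mathcal V\times\{0\}$. The codimension is therefore at least one in this case as well.
\end{proof}

\begin{lemma}[Nonsingular adjoint mode]\label{lem:adjoint}
For $\theta$ outside a semialgebraic set of dimension below $d$, the following holds. If $s>0$, $X\succeq0$ and $K$ satisfy $D^\top XD\succ0$, $\Ly_K^s(X)=0$ and $\Nc_K^s(X)=0$, then $\ker(\Ly_K^s)^*$ is spanned by one nonsingular matrix.
\end{lemma}

\begin{proof}
Let $p:=\rank X\ge m$, $q:=n-p$, $\tilde A:=A-BK$ and $\tilde C:=s(C-DK)$. The adjoint operator is $\Lambda(Y):=\tilde AY+Y\tilde A^\top+\tilde CY\tilde C^\top$.

(Parametrization) Fix $X$, and choose coordinates with $X=\diag(I_p,0)$. The conclusion does not depend on the coordinates. The equation $\tilde A^\top X+X\tilde A+\tilde C^\top X\tilde C=0$ is equivalent to
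\[
\tilde C_{12}=0,\qquad\tilde A_{12}=0,\qquad\tilde A_{11}=\Omega-\tfrac12\tilde C_{11}^\top\tilde C_{11},\qquad\Omega^\top=-\Omega .
\]
Its solutions are thus parametrized polynomially by a vector space of dimension $\nu:=2n^2-2pq-p(p+1)/2$.

On this space, consider the polynomial $\psi:=\det\bigl((\adj\Lambda)(X)\bigr)$, where $\adj$ is the adjugate. Since $\Lambda^*(X)=0$, the operator $\Lambda$ is singular. If $\dim\ker\Lambda\ge2$, then $\adj\Lambda=0$. If $\dim\ker\Lambda=1$, then $\adj\Lambda$ has range $\ker\Lambda$ and kernel $X^\perp$, so $(\adj\Lambda)(X)$ spans $\ker\Lambda$. Hence the conclusion holds exactly when $\psi\ne0$.

(A point with $\psi\neq0$) Let $\tilde C_{11}=\diag(1,\dots,p)$, let the other blocks of $\tilde C$ vanish, and let all off-diagonal entries of $\Omega$ be nonzero. Choose $(\tilde A_{22},\tilde A_{21})$ controllable. The operator $\Lambda$ is block triangular with respect to $(Y_{11},Y_{21},Y_{22})$. After subtracting a large multiple of $I$ from $\tilde A_{22}$, its last two diagonal blocks are Hurwitz. The first block satisfies
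\[
\Lambda_1(Z)=[\Omega,Z]-\tfrac12[\tilde C_{11},[\tilde C_{11},Z]],\qquad\langle Z,\Lambda_1(Z)\rangle=-\tfrac12\|[\tilde C_{11},Z]\|^2 .
\]
An element of $\ker\Lambda_1$ is therefore diagonal and commutes with $\Omega$, so it is a multiple of $I$. Thus $\Lambda$ has spectral abscissa zero and a one-dimensional kernel. By (F1), this kernel is spanned by some $Y\succeq0$ with $Y_{11}=I$.

Let $w=(w_1,w_2)\in\ker Y$. From $w^\top\Lambda(Y)w=0$ we get $Y\tilde C^\top w=0$, and then $\Lambda(Y)w=0$ gives $Y\tilde A^\top w=0$. Since $\tilde C^\top w=(\tilde C_{11}w_1,0)$ and $Y_{11}=I$, we have $w_1=0$. Hence $\ker Y$ is an $\tilde A^\top$-invariant subspace of $\{0\}\times\mathbb R^q$, and it is zero by controllability. So $\psi\ne0$ at this point, and the zero set of $\psi$ has dimension below $\nu$.

(Dimension count) Normalize $\|X\|=1$. The pairs $(s,X)$ with $\rank X=p$ have dimension $pq+p(p+1)/2$. The matrices $K$ and $D$ contribute $2nm$ parameters. The condition $\Nc_K^s(X)=0$ prescribes $XB=-s\tilde C^\top XD$ and leaves at most $qm$ parameters for $B$. Together with $(\tilde A,\tilde C)$, these data determine $\theta$. For each $p\ge m$, the systems that violate the conclusion thus have dimension less than
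\[
pq+\tfrac12p(p+1)+\nu+2nm+qm=d-q(p-m)\le d.\qedhere
\]
\end{proof}

\subsection{Global Convergence near the Stabilizability Limit}\label{sec:limit}

\begin{theorem}[Almost all games]\label{thm:generic}
There is a semialgebraic null set $\mathcal Z\subset\mathbb R^d$ with the following property. For every $\theta\notin\mathcal Z$ with $0<s_{\max}<\infty$, there are a gain $K_\infty$ and a matrix $X_\infty\succeq0$ with $D^\top X_\infty D\succ0$, which depend only on $\theta$. For every division of the inputs among the players and all weights as in Section~\ref{sec:problem}, there are $s_0<s_{\max}$ and $c>0$ such that the following statements hold for $s_0<s<s_{\max}$.
\begin{enumerate}
\item[(i)] The game has exactly one equilibrium $K^\star(s)$, and $K^\star(s)\to K_\infty$ as $s\uparrow s_{\max}$.
\item[(ii)] For every $K^0\in\Kc(s)$, all iterates of CI-PI are stabilizing, and
\[
\|K^k-K^\star(s)\|\le\bigl(c\,(s_{\max}-s)\bigr)^k,\qquad k\ge1 .
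\]
\item[(iii)] If $\rho(\Jc_{X_\infty})<1$, as is always the case for $N=2$, then IBR converges to $K^\star(s)$ from every $K^0\in\Kc(s)$. If $\rho(\Jc_{X_\infty})>1$, then IBR leaves $\Kc(s)$ after finitely many steps from almost every $K^0\in\Kc(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the union of the sets in Lemmas~\ref{lem:channels} and~\ref{lem:adjoint}, and let $\sigma:=s_{\max}$. Since the margin is continuous in $s$, $\Kc(\sigma)=\varnothing$. We verify the hypotheses of Theorem~\ref{thm:main}(iv) for the centralized gain $K^{\mathrm c}(s)$.

(Blow-up) For $s<\sigma$, \eqref{eq:central} gives
\begin{align}
K^{\mathrm c}&=(I+s^2D^\top P^{\mathrm c}D)^{-1}(B^\top P^{\mathrm c}+s^2D^\top P^{\mathrm c}C),\label{eq:gain}\\
\mathcal M_s(P^{\mathrm c})+I&=[K^{\mathrm c}\ \ I]^\top(I+s^2D^\top P^{\mathrm c}D)\,[K^{\mathrm c}\ \ I].\label{eq:rank}
\end{align}
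If $P^{\mathrm c}$ were bounded along a sequence $s\uparrow\sigma$, then $(P^{\mathrm c},K^{\mathrm c})$ would have a limit point $(P,K)$ with $P\succeq0$ and $\Ly_K^\sigma(P)\preceq-I$. By (F2), this contradicts $\Kc(\sigma)=\varnothing$. Hence $\|P^{\mathrm c}(s)\|\to\infty$.

(Limit modes) Let $P^{\mathrm c}/\|P^{\mathrm c}\|\to X_\infty$ along a sequence $s\uparrow\sigma$. By \eqref{eq:rank}, $\mathcal M_\sigma(X_\infty)$ is positive semidefinite of rank at most $m$. Lemma~\ref{lem:channels} gives $D^\top X_\infty D\succ0$. By \eqref{eq:gain}, $K^{\mathrm c}$ converges along the same sequence to some $K_\infty$, and \eqref{eq:central} yields
\begin{equation}\label{eq:eigen}
\Ly^\sigma_{K_\infty}(X_\infty)=0,\qquad\Nc^\sigma_{K_\infty}(X_\infty)=0 .
\end{equation}
The margin of $K_\infty$ at level $\sigma$ is a limit of positive margins and is not positive, so it is zero. By (F1) and Lemma~\ref{lem:adjoint}, $\ker(\Ly^\sigma_{K_\infty})^*$ is spanned by some $Y_\infty\succ0$. We normalize $\langle Y_\infty,X_\infty\rangle=1$. Since $X_\infty$ is not in the range $Y_\infty^\perp$, the eigenvalue zero is algebraically simple.

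By \eqref{eq:expand} and \eqref{eq:eigen}, every $K$ satisfies
\begin{equation}\label{eq:square}
\Ly_K^\sigma(X_\infty)=\sigma^2(K-K_\infty)^\top D^\top X_\infty D\,(K-K_\infty)\succeq0 .
\end{equation}
Suppose that another sequence leads to $(X',K',Y')$. Pairing \eqref{eq:square} at $K=K'$ with $Y'\succ0$ gives $K'=K_\infty$, and then $X'=X_\infty$ by simplicity. Hence $K^{\mathrm c}(s)\to K_\infty$ as $s\uparrow\sigma$.

(Hypotheses of Theorem~\ref{thm:main}) Take $\bar K=K^{\mathrm c}(s)$. The eigenvalue $-\kappa(s)$ tends to zero, so near $\sigma$ it is the continuation of the simple eigenvalue zero. Consequently, it is simple, $X(s)\to X_\infty$, $Y(s)\to Y_\infty$, and $\Rc(s)$ converges. Assumption~\ref{ass:ref} and $Y\succeq\omega I$ therefore hold near $\sigma$ with fixed $r$ and $\omega$, and $\gamma$ is bounded. By \eqref{eq:square}, $\Ly^s_{\bar K}(X_\infty)\succeq-c(\sigma-s)I$. Pairing with $Y(s)$ gives $\kappa(s)\le c(\sigma-s)$, and so $\eps\le c(\sigma-s)$. Since also $\Jc_{X(s)}\to\Jc_{X_\infty}$, all three statements follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:ibr}.
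\end{proof}

\begin{remark}[Scope]
For every $m\le n$, the theorem covers a set of systems of positive measure. Indeed, the systems with $(A,B)$ controllable and $\mathcal M_1(I)\succ0$ form a nonempty open set, and (F2) gives $0<s_{\max}\le1$ for them. A discrete-time analogue of the nonlinear eigenvalue problem \eqref{eq:eigen} is used in \cite{JNW} to characterize the optimal decay rate of a single controller when a positive definite solution exists. Here $X_\infty$ may be singular.
\end{remark}

\section{Examples}\label{sec:examples}

This section shows that the order of the rate in Theorem~\ref{thm:main} is exact and that three of its hypotheses are needed. All examples have two players with scalar inputs, $R_{ii}=1$, and $R_{ij}=0$ for $j\ne i$. Let $J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\mathbf 1:=(1,1)^\top$, and let $e_i$ denote the unit vectors.

\begin{example}[Margin and gap]\label{ex:gap}
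Let $0<h\le1$ and $0<\kappa\le1/4$, and set
\[
\xi:=\frac{\kappa}{2h^2+\kappa},\qquad p:=\frac{4-3\xi}{\kappa},\qquad q:=\frac{4+3\xi}{\kappa},\qquad\beta:=\frac{hp}{q}.
\]
Take $A=-\frac12(h^2+\kappa)I$, $B=\beta J$, $C=hJ$, $D=I$, $Q_1=\diag(1,7)$ and $Q_2=\diag(7,1)$. At $K=0$, the values are $P_1=\diag(p,q)$ and $P_2=\diag(q,p)$, and \eqref{eq:nash} holds. The operator $\Ly$ acts as $-\kappa$ on $I$ and as $-(2h^2+\kappa)$ on traceless matrices. Hence $X=Y=G=I/\sqrt2$ and $\kappa\|\Rc\|=\xi$, and Assumption~\ref{ass:ref} holds for $\bar K=0$ uniformly in $h$ and $\kappa$. Since $\|\Nc\|\le2h$, we have $\xi\le\eps\le c\,\xi$.

For $K=\tau J$, the values have the same form with entries $p_\tau,q_\tau$, where
\begin{align*}
(2\beta\tau-h^2-\kappa)p_\tau+(h-\tau)^2q_\tau+1&=0,\\
(2\beta\tau-h^2-\kappa)q_\tau+(h-\tau)^2p_\tau+7+\tau^2&=0 .
\end{align*}
Moreover, $\TCI(\tau J)=\frac{hp_\tau-\beta q_\tau}{1+p_\tau}J$. Differentiation at $\tau=0$ gives
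\[
\dot q=\frac{h^2\dot p}{h^2+\kappa},\qquad\dot p=-\frac{2h(h^2+\kappa)(q^2-p^2)}{q\kappa(2h^2+\kappa)} .
\]
Using $(h^2+\kappa)q-h^2p=7$, we find that $\Dc\TCI(0)$ has the eigenvalue
\[
\lambda=\frac{h\dot p-\beta\dot q}{1+p}=-\frac{336\,\xi(1-\xi)}{(4+3\xi)^2(4-3\xi+\kappa)} .
\]
For $\xi\le1/2$, $|\lambda|\ge\xi$. The order $\eps$ of the rate is thus attained, both for a fixed gap and for a closing gap. For $\kappa=2h^2$, we have $\xi=1/2$ and $|\lambda|>1$. Hence an equilibrium with an arbitrarily small margin can be unstable under CI-PI if the gap is comparable to the margin.
\end{example}

\begin{example}[Singular adjoint mode]\label{ex:Y}
Take $h=1$ in Example~\ref{ex:gap}, and append the state
\[
dx_3=-\tfrac12(1+\kappa)x_3\,dt+(u_1+u_2)\,dW
\]
with weight one in both costs. Then $K=0$ remains an equilibrium, with $X=Y=\diag(1,1,0)/\sqrt2$, $G=I/\sqrt2$ and $\|\Rc\|\le1$. For small $\kappa$, all hypotheses of Theorem~\ref{thm:main} except $Y\succeq\omega I$ hold.

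The profile $K=\ell\,(1,-1)^\top e_3^\top$ is stabilizing for every $\ell\in\mathbb R$, because $A_K$ and $C_K$ are block triangular with the diagonal blocks of $A$ and $C$. With $P_i$ from Example~\ref{ex:gap} and $\alpha:=\ell(\beta p-q)/(1+\kappa)$, the Lyapunov equations give
\[
P_i(K)=\begin{bmatrix}P_i&\alpha e_i\\\alpha e_i^\top&\zeta\end{bmatrix},\qquad H(K)=(1+p+\alpha)I+(\alpha+\zeta)\mathbf 1\mathbf 1^\top,\qquad b(K)=[\alpha J\ \ 0],
\]
where $\zeta$ is the same for both players. Since $\beta p\ne q$, we may let $\alpha\uparrow-(1+p)$. One eigenvalue of $H(K)$ then tends to zero from below, while $\tr H(K)\ge2$. Therefore
\[
\tr A_{\TCI(K)}=\tr A+\alpha\beta\tr\bigl(H(K)^{-1}\bigr)\to+\infty .
\]
Mean-square stability requires a Hurwitz drift matrix. So CI-PI leaves $\Kc$ from some stabilizing profiles, however small $\kappa$ is.
\end{example}

\begin{example}[Dependent noise channels]\label{ex:G}
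Let $n=1$, $A=1/2$, $C=0$, $B_i=D_i=1$ and $Q_i=2/9$. With $k:=K_1+K_2$, the margin at level $s$ is $2k-1-s^2k^2$, so $s_{\max}=1$. Condition \eqref{eq:nash} reads
\[
K_i\,(2k-1-s^2k^2)=\bigl(\tfrac29+K_i^2\bigr)(1-s^2k),\qquad i=1,2 .
\]
For every $s<1$, both $(1/3,2/3)$ and $(2/3,1/3)$ are equilibria, with $X=Y=1$ and $\eps=\kappa=1-s^2$. Here $G$ is singular. Uniqueness thus fails without $G\succeq\omega I$, and the null set in Theorem~\ref{thm:generic} cannot be omitted.
\end{example}

\section{Conclusion}

This paper extended the local rate theorem for CI-PI to a global one. For almost every system with a finite positive stabilizability limit, and at all noise levels close enough to that limit, the game has a unique stabilizing linear feedback equilibrium. CI-PI converges to it from every stabilizing profile, at a rate of at most a constant times the distance to the limit. In this regime, IBR either converges globally or almost always loses stability, except in the borderline case $\rho(\Jc_{X_\infty})=1$, which remains open. The estimates tolerate a closing spectral gap, with the exact dependence on the gap when both critical modes are uniformly definite. We have not computed the thresholds $\bar\eps$ and $s_0$, and we make no claim about moderate noise levels.

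\end{document}
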